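# A Differentiability Gap for Functional Calculi and a Characterization of Circular Cone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The vector-valued functions associated with a circular cone inherit first-order, but in general not second-order, differentiability from the underlying real function. We ask at which orders such a breakdown can occur. By a calculus we mean a continuous, locally determined rule that lifts the increasing smooth diffeomorphisms of the line to maps of a finite-dimensional space and respects composition and affine functions. We prove that, if the lift of $t+t^3$ has a third-order Taylor expansion at the origin, then every lift is infinitely differentiable, and the calculus has spectral values given by a hyperbolic polynomial. In every dimension at least three, we construct a calculus that is twice, but not three times, differentiable. We also show that the circular cone functions are the only axially symmetric calculi consisting of gradient maps, and that no $C^1$ change of variables removes their dependence on the angle.

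**Keywords** Circular cone · Löwner operator · Higher-order differentiability · Hyperbolic polynomial

**Mathematics Subject Classification** 26B05 · 49J52 · 58D05 · 17B66

## 1 Introduction

A real function $f$ induces a vector-valued function whenever it can be applied to a spectral decomposition. For symmetric cones this gives the Löwner operator, whose smoothness is studied in [1,2]. For the circular cone with half-aperture $\theta$, the decomposition of [3] gives the circular cone function $f^{\mathcal L_\theta}$, which inherits continuous differentiability for every angle [4]. Zhou, Tang and Chen [5] proved that it also inherits parabolic second-order directional differentiability, whereas second-order differentiability is in general lost on the axis unless $\theta=45^\circ$.

This suggests a question that we have not found in the literature. Is there anything special about the second order, or can a functional calculus preserve differentiability up to an arbitrary order and then fail? To avoid tying the question to one formula, we keep only three properties shared by Löwner operators and circular cone functions: the composition law for increasing diffeomorphisms, the action of affine functions, and local, continuous dependence on $f$. We assume neither linearity in $f$ nor a spectral decomposition.

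Under these axioms we give a complete answer. The breakdown can occur at the first, second or third order, and never later. In fact, a third-order expansion of one map at one point makes all the maps smooth everywhere (Theorem 3.1). A breakdown at the third order is possible exactly in dimensions at least three (Theorems 5.1 and 5.3). Together with axial symmetry and the gradient property, the axioms force the formula for $f^{\mathcal L_\theta}$ (Theorem 4.1). Thus the defect found in [5] cannot be repaired by a different formula with these properties and the same angle. A $C^1$ change of variables does not repair it either (Theorem 4.2).

The closest earlier results are of two kinds. In the spectral theory of Alfsen and Shultz [6], a Jordan algebra is recovered when the square is a quadratic map, but the calculus is linear and spectral from the outset. For actions of diffeomorphism groups, finite dependence on jets was proved for natural bundles in [7,8], where the lifted maps are assumed smooth and fibred over the base. Chen and Mann [9] classified the individual orbits of continuous actions. These results do not give smoothness across orbits, which is the issue here. Our algebraic tool is a version with parameters of a result of Petukhov and Sierra [10] on subalgebras of the Witt algebra.

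## 2 Preliminaries

Let $n\ge2$ and $0<\theta<90^\circ$. For $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$, the spectral values and vectors associated with $\mathcal L_\theta:=\{x:\|x_2\|\le x_1\tan\theta\}$ are
$$\lambda_1=x_1-\|x_2\|\cot\theta,\qquad \lambda_2=x_1+\|x_2\|\tan\theta,$$
$$u^{(1)}=\sin^2\theta\,(1,-\bar x_2\cot\theta),\qquad u^{(2)}=\cos^2\theta\,(1,\bar x_2\tan\theta).$$
Here $\bar x_2=x_2/\|x_2\|$, or any unit vector if $x_2=0$. With $e=(1,0)$, the circular cone function is
$$f^{\mathcal L_\theta}(x):=f(\lambda_1)u^{(1)}+f(\lambda_2)u^{(2)}=f(\lambda_1)e+f[\lambda_1,\lambda_2](x-\lambda_1e). \tag{1}$$
The symbols $f[a,b]$ and $f[a,b,c]$ denote divided differences, with derivatives at repeated nodes.

Now let $V$ be a real vector space of finite dimension $n$, and fix $e\in V\setminus\{0\}$. Let $\mathcal G$ be the group of increasing $C^\infty$ diffeomorphisms of $\mathbb R$. We write $t$ for the identity function and $\mathcal J$ for the Jacobian. Convergence in $C^\infty$ means uniform convergence of each derivative on compact sets.

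**Definition 2.1** A *calculus* on $(V,e)$ assigns to each $f\in\mathcal G$ a map $f^\sharp:V\to V$ such that:

- (C1) $(f\circ g)^\sharp=f^\sharp\circ g^\sharp$;
- (C2) $(at+b)^\sharp(x)=ax+be$ for $a>0$ and $b\in\mathbb R$;
- (C3) for every bounded $B\subset V$ there is a compact interval $I_B$ such that $f_k^\sharp(x_k)\to f^\sharp(x)$ whenever $x_k\to x$ in $B$ and $f_k\to f$ in $C^\infty(I_B)$.

Its *order* is the supremum of the integers $k\ge0$ such that every $f^\sharp$ is of class $C^k$.

By (C3), the map $f^\sharp$ is continuous, and its restriction to $B$ depends only on $f|_{I_B}$. We may therefore write $g^\sharp$ on $B$ for any smooth $g$ with $g'>0$ on $I_B$. The intervals $I_B$ may always be enlarged. We also have
$$\big(\varepsilon^{-1}f(\varepsilon t)\big)^\sharp(x)=\varepsilon^{-1}f^\sharp(\varepsilon x),\qquad \varepsilon>0. \tag{2}$$
If $f(0)=0$, the left side tends to $f'(0)x$ as $\varepsilon\downarrow0$. In particular $f^\sharp(0)=0$. By translation, every $f\in\mathcal G$ satisfies
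$$f^\sharp(se)=f(s)e,\qquad s\in\mathbb R. \tag{3}$$
We say that a map has an *expansion of order $k$* at the origin if it differs from a polynomial map by $o(\|x\|^k)$.

Write $\exp(sX)$ for the local flow of a smooth vector field $X$, and put $[X,Y]:=(\mathcal JY)X-(\mathcal JX)Y$. Functions on $\mathbb R$ are regarded as vector fields, so that $[\phi,\psi]=\phi\psi'-\phi'\psi$. We say that a smooth field $X$ on $V$ *lifts* $\phi\in C^\infty(\mathbb R)$ if, on each bounded set, $(\exp s\phi)^\sharp=\exp(sX)$ for small $|s|$. A lift is unique if it exists. For $x\in V$, set
$$\mathfrak s_x:=\{\phi\in C^\infty(\mathbb R):(\exp s\phi)^\sharp(x)=x\text{ for small }|s|\}.$$

We use the convergence of Euler's method in the following standard form, which follows from the discrete Gronwall inequality; compare [11]. Let $Y_s$ be a smooth time-dependent field, and suppose that
$$y_{j+1}=y_j+hY_{jh}(y_j)+o(h),$$
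with an error that is uniform in $j$ and locally uniform in $y_j$. As $h\downarrow0$, the point $y_{\lfloor s/h\rfloor}$ tends to the solution of $\dot y=Y_s(y)$ at time $s$, as long as this solution exists. The convergence is locally uniform in $y_0$. Applied to the induced maps on jets, the same statement gives convergence of derivatives.

For example, let $f\in\mathcal G$ be the identity outside a compact set. Put $f_s:=t+s(f-t)$ and $\phi_s:=(f-t)\circ f_s^{-1}$ for $0\le s\le1$. Then, in $C^\infty$,
$$f_s=\lim_{N\to\infty}\exp\big(\tfrac sN\phi_{s(N-1)/N}\big)\circ\cdots\circ\exp\big(\tfrac sN\phi_{s/N}\big)\circ\exp\big(\tfrac sN\phi_0\big). \tag{4}$$
On a given compact interval, every element of $\mathcal G$ agrees with such an $f$.

**Lemma 2.1** *Let $\sharp$ be a calculus. In (a) and (b), let $h_k\downarrow0$, and let $g_k$ be smooth functions on intervals exhausting $\mathbb R$ with $(g_k-t)/h_k\to\phi$ in $C^\infty$.*

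*(a) If $(g_k^\sharp-\mathrm{id})/h_k$ tends to a smooth field $X$ uniformly on bounded sets, then $X$ lifts $\phi$.*

*(b) If $g_k^\sharp(x)=x$ for large $k$, then $\phi\in\mathfrak s_x$.*

*(c) The set of pairs $(\phi,X)$ such that $X$ lifts $\phi$ is closed under linear combinations, brackets and $C^\infty$ limits. So is each $\mathfrak s_x$.*

*Proof* Fix a ball $B$ and a larger concentric ball $B'$. Modify $g_k$ outside a neighborhood of $I_B\cup I_{B'}$ so that $g_k\in\mathcal G$ for large $k$. For small $s\ge0$, the $\lfloor s/h_k\rfloor$-th iterate of $g_k$ tends to $\exp(s\phi)$ in $C^\infty(I_B)$. By (C1) and (C3), the same iterate of $g_k^\sharp$ tends to $(\exp s\phi)^\sharp$ on $B$. In case (a) it also tends to $\exp(sX)$, and in case (b) it fixes $x$. Negative $s$ are handled by inversion.

For (c), scalar multiples are changes of time. For sums, apply (a) or (b) to $g_k=\exp(h_k\phi)\circ\exp(h_k\psi)$. For brackets, use the group commutator of $\exp(\sqrt{h_k}\phi)$ and $\exp(\sqrt{h_k}\psi)$. For a limit $\phi_k\to\phi$, use $g_k=\exp(h_k\phi_k)$, with $h_k\to0$ sufficiently fast. □

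The next lemma is algebraic. Over a field, both the statement and the use of a Wronskian in its proof go back to [10].

**Lemma 2.2** *Let $A$ be $\mathbb R$ or a real polynomial ring in finitely many variables. Let $\mathcal K$ be the kernel of an $A$-linear map $\Xi:A[t]\to A^m$. Suppose that $\mathcal K$ is closed under the bracket $[q,r]=q\,\partial_tr-r\,\partial_tq$. Then the largest ideal $\mathcal I$ of the ring $A[t]$ contained in $\mathcal K$ is generated by a polynomial that is monic in $t$.*

*Proof* Let $\Theta$ be any $A$-linear map from $A[t]$ to a finitely generated module. Since $A$ is Noetherian, the submodules $\sum_{j<d}A\,\Theta(t^j)$ stabilize. Hence $\ker\Theta$ contains monic polynomials of all large degrees.

Taking $\Theta=\Xi$ gives $A[t]=\mathcal K+\sum_{j<N}At^j$ for some $N$. Next take
$$\Theta(r):=\big(\Xi r,\ \Xi[r,1],\ \dots,\ \Xi[r,t^{N-1}]\big).$$
Every $r\in\ker\Theta$ satisfies $[r,A[t]]\subset\mathcal K$. Choose monic $q,r\in\ker\Theta$ with $\deg r=\deg q+1$. Then $[q,r]$ is monic, and
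$$2[q,r]\,w=[q,rw]-[r,qw]\in\mathcal K\qquad\text{for all }w\in A[t].$$
Thus $[q,r]\in\mathcal I$.

Over the fraction field of $A$, the ideal generated by $\mathcal I$ has a monic generator $P$. It divides $[q,r]$, so $P\in A[t]$ by Gauss's lemma. We have $aP\in\mathcal I$ for some nonzero $a\in A$, and hence $P\in\mathcal I$ because $A^m$ is torsion-free. Division by $P$ gives $\mathcal I=PA[t]$. □

## 3 Third-Order Differentiability

Recall that a homogeneous polynomial $H$ with $H(e)\neq0$ is *hyperbolic* with respect to $e$ if $t\mapsto H(te-x)$ has only real roots for every $x$; see [12].

**Theorem 3.1** *Let $\sharp$ be a calculus on $(V,e)$, and suppose that $(t+t^3)^\sharp$ has an expansion of order three at the origin. Then the following statements hold.*

*(a) For every $f\in\mathcal G$, the map $f^\sharp$ is of class $C^\infty$ on $V$.*

*(b) There is a nonconstant polynomial $H$, hyperbolic with respect to $e$, such that the roots $\lambda_1(x)\le\dots\le\lambda_d(x)$ of $H(te-x)$ satisfy $\lambda_i(f^\sharp(x))=f(\lambda_i(x))$ for all $f\in\mathcal G$ and $x\in V$.*

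*(c) If $f,g\in\mathcal G$ and $f-g$ vanishes at $\lambda_1(x),\dots,\lambda_d(x)$, counting multiplicities, then $f^\sharp(x)=g^\sharp(x)$.*

*Proof* We proceed in five steps.

*Step 1: Every polynomial has a polynomial lift.* By (2) and the hypothesis,
$$(t+\varepsilon^2t^3)^\sharp(x)=x+\varepsilon Y(x)+\varepsilon^2Z(x)+o(\varepsilon^2)$$
uniformly on bounded sets, where $Y$ and $Z$ are polynomial maps. Lemma 2.1(a) with step size $\varepsilon$ shows that $Y$ lifts $0$, so $Y=0$. With step size $\varepsilon^2$, it then shows that $Z$ lifts $t^3$.

By (C2), the fields $e$ and $x$ lift $1$ and $t$. Moreover,
$$[1,t^3]=3t^2,\qquad [t^2,t^k]=(k-2)t^{k+1}.$$
By Lemma 2.1(c), every $p\in\mathbb R[t]$ therefore has a polynomial lift $X_p$. The map $p\mapsto X_p$ is linear and preserves brackets.

*Step 2: A characteristic polynomial.* Let $A$ be the ring of polynomial functions on $V$. Define
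$$\Xi\Big(\sum_j a_jt^j\Big):=\sum_j a_jX_{t^j},\qquad \mathcal K:=\ker\Xi\subset A[t].$$
Let vector fields on $V$ act on $A[t]$ by differentiating the coefficients. For $p\in\mathbb R[t]$ and $r\in A[t]$, the Leibniz rule gives $[X_p,\Xi r]=\Xi(X_pr+[p,r])$. Hence
$$X_pr+[p,r]\in\mathcal K\qquad\text{for }r\in\mathcal K. \tag{5}$$
Let also $q=\sum b_jt^j\in\mathcal K$. Multiply (5) for $p=t^j$ by $b_j$ and sum over $j$. Since $\Xi q=0$, we obtain $[q,r]\in\mathcal K$.

Lemma 2.2 now provides a monic generator $P(x,t)$ of the largest ideal in $\mathcal K$. Its degree $d$ is positive, because $\Xi1=e\ne0$.

Consider the derivation $D_p:=X_p+p\,\partial_t$ of $A[t]$. Relation (5) says that $D_pr-p'r\in\mathcal K$ for $r\in\mathcal K$. Taking $r=Pw$, we find that $(D_pP)w\in\mathcal K$ for every $w\in A[t]$. Therefore
$$D_pP=c_pP\qquad\text{for some }c_p\in A[t]. \tag{6}$$
Comparison of the leading terms in $t$ gives $c_1=0$ and $c_t=d$. Thus $P$ is invariant under $(x,t)\mapsto(x+se,t+s)$ and homogeneous of degree $d$. It follows that $P(x,t)=H(te-x)$, where $H$ is homogeneous and $H(e)=1$.

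Let $y(s)$ be an integral curve of $X_p$, and let $z(s)$ be a complex solution of $\dot z=p(z)$. By (6), the function $P(y(s),z(s))$ solves a homogeneous linear differential equation, so it vanishes identically or nowhere. Hence the roots of $P(y(s),\cdot)$ move by the flow of $p$. By continuity of the roots, their multiplicities are preserved.

*Step 3: The roots are real.* Suppose that $P(x,z_0)=0$ with $z_0\notin\mathbb R$. Choose a closed disc $D$ with center $z_0$ and radius $2\delta$ that misses $\mathbb R$ and all other roots of $P(x,\cdot)$. Put $I:=I_{\{x\}}$. By Runge's theorem and symmetrization, there are real polynomials $p_j$ that tend uniformly to $0$ on a complex neighborhood of $I$, and to $1$ on $D$ and on its mirror image.

For large $j$, the flow $\exp(sp_j)$ exists on $I$ for $0\le s\le\delta$, and it tends to the identity in $C^\infty(I)$. By (C1), the curve $y_j(s):=(\exp sp_j)^\sharp(x)$ is an integral curve of $X_{p_j}$. By (C3), $y_j(\delta)\to x$.

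On the other hand, the solution of $\dot z_j=p_j(z_j)$ with $z_j(0)=z_0$ satisfies $z_j(\delta)\to z_0+\delta$. Step 2 gives $P(y_j(\delta),z_j(\delta))=0$. In the limit $P(x,z_0+\delta)=0$, which contradicts the choice of $D$. So $H$ is hyperbolic.

*Step 4: Every smooth function has a smooth lift.* Since $\Xi$ annihilates the multiples of $P$, we may compute $X_p=\Xi p$ from the remainder of $p$ modulo $P$. This remainder is
$$\frac1{2\pi i}\oint\frac{p(z)}{P(x,z)}\,\frac{P(x,z)-P(x,t)}{z-t}\,dz,$$
where the contour surrounds all the roots. Consequently,
$$X_p(x)=\frac1{2\pi i}\oint\frac{p(z)S(x,z)}{P(x,z)}\,dz$$
for a $V$-valued polynomial $S$ that does not depend on $p$.

A partial derivative of order $k$ in $x$ has the same form, with $S/P$ replaced by $\widetilde S/P^{k+1}$ for a polynomial $\widetilde S$. By the residue formula, it is the divided difference of $p\,\widetilde S(x,\cdot)$ at the $(k+1)d$ roots of $P(x,\cdot)^{k+1}$. These roots are real, and they lie in a fixed compact interval $I$ when $x$ ranges over a ball $B$. The mean value theorem for divided differences, applied to each component, yields
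$$\|X_p\|_{C^k(B)}\le C_{k,B}\,\|p\|_{C^{(k+1)d-1}(I)}.$$

Polynomials are dense in $C^\infty(\mathbb R)$. Hence $p\mapsto X_p$ extends to a continuous linear map $\phi\mapsto X_\phi$ from $C^\infty(\mathbb R)$ to $C^\infty(V,V)$. By Lemma 2.1(c), $X_\phi$ lifts $\phi$. Two further properties pass from polynomials to the limit:

(i) along each integral curve of $X_\phi$, the roots satisfy $\dot\lambda_i=\phi(\lambda_i)$;

(ii) $X_\phi(x)=0$ whenever $\phi\in P(x,\cdot)\,C^\infty(\mathbb R)$.

*Step 5: Integration.* By (C3), we may assume that $f$ is the identity outside a compact set. Take $f_s$ and $\phi_s$ as in (4). The field $X_{\phi_s}(y)$ is smooth in $(s,y)$. Let $y(s)$ solve
$$\dot y=X_{\phi_s}(y),\qquad y(0)=x.$$
Applying $\sharp$ to (4) and using Euler's method on $V$, we obtain $y(s)=f_s^\sharp(x)$ as long as the solution exists. By (C3), the right side is bounded on $[0,1]$, so the solution exists up to $s=1$. Thus $f^\sharp$ is the time-one map of a smooth differential equation. This proves (a).

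Statement (b) follows from (i) and (4). For (c), replace $f$ by $g^{-1}\circ f$, so that $g=t$. Then each $\phi_s$ is a smooth multiple of $P(x,\cdot)$, and (ii) gives $y(s)\equiv x$. □

Smooth calculi need not be Löwner operators, and the cone $\{x:\lambda_1(x)\ge0\}$ need not be symmetric. The following example shows this. Its infinitesimal form is familiar from the master symmetries of the Toda lattice [13].

*Example 3.1* Let $V$ be the space of real symmetric tridiagonal $m\times m$ matrices, and let $e$ be the identity matrix. Denote the standard basis of $\mathbb R^m$ by $\delta_1,\dots,\delta_m$.

Suppose first that the off-diagonal entries $b_1,\dots,b_{m-1}$ of $T\in V$ are nonzero. Let $Q$ be the orthogonal matrix obtained by Gram–Schmidt orthonormalization of the vectors
$$v_k:=f(T)^{k-1}\delta_1/(b_1\cdots b_{k-1}),$$
and set $f^\sharp(T):=Q^{\mathsf T}f(T)Q$. This is the unique tridiagonal matrix that has the same off-diagonal signs as $T$ and whose spectral measure at $\delta_1$ is the image under $f$ of that of $T$. Hence (C1) and (C2) hold for these matrices.

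Vandermonde's formula in an eigenbasis of $T$ gives
$$v_1\wedge\dots\wedge v_k=\Big(\prod_{i<j\le k}\int_0^1f'\big(\sigma T_i+(1-\sigma)T_j\big)\,d\sigma\Big)\,\delta_1\wedge\dots\wedge\delta_k,$$
where $T_i$ acts as $T$ on the $i$-th tensor factor. The operator in parentheses is positive definite and smooth in $T$ on all of $V$, and it depends continuously on $f$. The $k$-th column of $Q$ is a contraction of the normalized wedges of lengths $k$ and $k-1$. Hence $Q$ extends smoothly to $V$, and by density we obtain a calculus of infinite order. Its spectral values are the eigenvalues of $T$. For $m=3$, the corresponding cone is the five-dimensional dual Vinberg cone, which is not symmetric.

## 4 Characterization of Circular Cone Functions

We now derive formula (1) from the axioms, without assuming differentiability. The following lemma describes a single orbit. It is in the spirit of [9], but we prove it directly.

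**Lemma 4.1** *Let $\sharp$ be a calculus and let $x\notin\mathbb Re$. Suppose that $f^\sharp(x)\in\operatorname{span}\{e,x\}$ for all $f\in\mathcal G$. Then there are real numbers $a\le b$ such that*
$$f^\sharp(x)=f(a)e+f[a,b](x-ae)\qquad\text{for all }f\in\mathcal G.$$

*Proof* The orbit of $x$ is connected because $\mathcal G$ is convex, and it misses $\mathbb Re$ by (3). It therefore lies in the open half-plane $\mathbb Re+\mathbb R_{>0}x$. The increasing affine functions act simply transitively on this half-plane. In particular, $\mathfrak s_x$ contains no nonzero affine function.

Let $\phi$ be smooth and not affine. For small $\varepsilon>0$ there is an affine $\ell_\varepsilon$, tending to $t$ as $\varepsilon\downarrow0$, such that $g_\varepsilon:=\ell_\varepsilon\circ(t+\varepsilon\phi)$ satisfies $g_\varepsilon^\sharp(x)=x$. The differences $g_\varepsilon-t$ are nonzero elements of $\operatorname{span}\{1,t,\phi\}$ that tend to zero. Normalize them and pass to a convergent subsequence. Lemma 2.1(b) gives a nonzero element of $\mathfrak s_x$ in this span. Thus
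$$C^\infty(\mathbb R)=\mathfrak s_x\oplus\operatorname{span}\{1,t\}.$$

It follows that $\mathcal K:=\mathfrak s_x\cap\mathbb R[t]$ is a Lie subalgebra of codimension two in $\mathbb R[t]$. By Lemma 2.2, the largest ideal in $\mathcal K$ has a monic generator $P$. Since $\mathfrak s_x$ is closed, it contains $P\,C^\infty(\mathbb R)$. A factor of $P$ without real roots is invertible in $C^\infty(\mathbb R)$, so maximality forces all roots of $P$ to be real.

For $p\in\mathcal K$ and $w\in\mathbb R[t]$, the relation $[p,Pw]\in\mathcal K$ gives $pP'w\in\mathcal K$. Hence $P$ divides $pP'$, which means that $p$ vanishes at every root of $P$. As $\mathcal K$ contains a quadratic polynomial, there are two cases.

*Case 1: $P$ has two distinct roots $a<b$.* Comparing codimensions gives $\mathcal K=(t-a)(t-b)\mathbb R[t]$.

*Case 2: $P$ has only one distinct root $a$.* Replacing $x$ by $x-ae$, we may assume that $P=t^N$. Suppose that some $p\in\mathcal K$ has $p'(0)=1$. Choose $g\in\mathcal G$ with
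$$g(t)=t\exp\int_0^t\Big(\frac1{p(\tau)}-\frac1\tau\Big)d\tau\qquad\text{near }0.$$
Then $g/g'=p$ near $0$, so $g/g'\in\mathfrak s_x$. The flow of $g/g'$ consists of the maps $g^{-1}\circ(\kappa g)$. Therefore $\kappa g^\sharp(x)=g^\sharp(x)$ for $\kappa$ near $1$, which is impossible because $g^\sharp(x)\ne0$. Hence $\mathcal K\subset t^2\mathbb R[t]$, and equality holds by codimension. In this case we put $b:=a$.

In both cases $P=(t-a)(t-b)$. Given $f\in\mathcal G$, let $\ell(t):=f(a)+f[a,b](t-a)$. Then $\ell^{-1}\circ f-t$ is a smooth multiple of $P$. Modify $\ell^{-1}\circ f$ outside a large interval and apply (4). All the resulting fields $\phi_s$ are smooth multiples of $P$, so their flows fix $x$. By (C3), $f^\sharp(x)=\ell^\sharp(x)$. □

**Theorem 4.1** *Let $V=\mathbb R\times\mathbb R^{n-1}$ with $n\ge2$, and let $e=(1,0)$. The calculi that commute with all orthogonal transformations of $x_2$ are exactly*
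$$f^\sharp(x)=f(\lambda_1)e+f[\lambda_1,\lambda_2](x-\lambda_1e),\qquad \lambda_1=x_1+a\|x_2\|,\quad\lambda_2=x_1+b\|x_2\|, \tag{7}$$
*where $a\le b$ are constants. Moreover,*

*(a) the order is $\infty$ if $a+b=0$, and it is $1$ otherwise;*

*(b) all $f^\sharp$ are gradients for the standard inner product if and only if $ab=-1$, that is, if and only if $f^\sharp=f^{\mathcal L_\theta}$ for some fixed angle $\theta$.*

*Proof* For a unit vector $\omega$, the plane spanned by $e$ and $(0,\omega)$ is the fixed space of an orthogonal transformation of $x_2$. It is therefore invariant, and Lemma 4.1 gives (7) at $(0,\omega)$. The symmetry, (C1) and (C2) extend the formula to all points off the axis. On the axis it is (3).

Conversely, (7) applies to $x$ the affine interpolant of $f$ at $\lambda_1,\lambda_2$. It sends $\lambda_i$ to $f(\lambda_i)$, and affine interpolants compose. This gives (C1), and the other two axioms are clear.

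(a) With $r=\|x_2\|$, Taylor's formula in $r$ gives
$$f^\sharp(x)=\big(f(x_1),\,f'(x_1)x_2\big)+\tfrac12f''(x_1)\big(-ab\,r^2,\ (a+b)\,r x_2\big)+r^3R(x_1,r,\bar x_2), \tag{8}$$
where $R$ is smooth. The first derivatives of the last two terms are $O(r)$, so $f^\sharp$ is $C^1$. If $(a+b)f''(0)\ne0$, then $f^\sharp$ has no expansion of order two at the origin, because $\|x_2\|x_2$ is not polynomial.

If $a+b=0$, then $\lambda_1+\lambda_2$ and $\lambda_1\lambda_2$ are polynomials in $x$. Hence $(t+t^3)^\sharp$ is a polynomial map, and Theorem 3.1 applies.

(b) In (8), the $r$-derivative of the first component is $-abf''(x_1)r+O(r^2)$. The $x_1$-derivative of the component along $\bar x_2$ is $f''(x_1)r+O(r^2)$. Symmetry of the Jacobian forces $ab=-1$. Then $a=-\cot\theta$ and $b=\tan\theta$ for some $\theta$, and (7) becomes (1). Conversely, if $F'=f$, then $f^{\mathcal L_\theta}$ is the gradient of $\sin^2\theta\,F(\lambda_1)+\cos^2\theta\,F(\lambda_2)$. □

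The obstruction in (8) is proportional to $f''(x_1)$. Accordingly, the necessity of $\theta=45^\circ$ in [5, Theorem 5.3(b)] should be read with the proviso $f''(x_1)\ne0$, as affine $f$ show. We next prove that the obstruction does not depend on the coordinates.

**Theorem 4.2** *Let $n\ge2$ and $0<\theta,\theta'<90^\circ$.*

*(a) There is a bi-Lipschitz homeomorphism $\Psi$ of $\mathbb R^n$ such that $\Psi\circ f^{\mathcal L_\theta}=f^{\mathcal L_{\theta'}}\circ\Psi$ for all $f\in\mathcal G$.*

*(b) If a homeomorphism satisfying this identity is differentiable at the origin, then $\theta=\theta'$.*

*(c) If $\theta\neq45^\circ$, then no $C^1$ diffeomorphism $\Psi$ of $\mathbb R^n$ makes all the maps $\Psi\circ f^{\mathcal L_\theta}\circ\Psi^{-1}$, $f\in\mathcal G$, twice differentiable.*

*Proof* (a) Send $x$ to the point that has the same $\bar x_2$ and whose $\theta'$-spectral values are the $\theta$-spectral values of $x$. This map satisfies the identity and has the form $(x_1+c\|x_2\|,\kappa x_2)$ with $\kappa>0$.

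(b) The map $\Psi$ commutes with positive dilations, so differentiability at the origin makes it linear. It preserves stabilizers in $\mathcal G$, and the stabilizer of $x$ consists of the functions that fix its spectral values. Hence $\Psi$ preserves spectral values. The claim follows from
$$\frac{\lambda_2(x)+\lambda_2(-x)}{\lambda_1(x)+\lambda_1(-x)}=-\tan^2\theta\qquad(x_2\ne0).$$

(c) We use the classical linearization argument for contractions [14]. Suppose that $\Psi$ exists. After an affine normalization, $\Psi(x)=x+o(\|x\|)$. The conjugate of $x\mapsto x/2$ has the form $y/2+Y(y)+o(\|y\|^2)$, where $Y$ is homogeneous quadratic. Therefore
$$2\Psi(x/2)-\Psi(x)=2Y(x)+o(\|x\|^2).$$
Replace $x$ by $2^{-k}x$, multiply by $2^k$, and sum over $k\ge0$. This gives $\Psi(x)=x-4Y(x)+o(\|x\|^2)$. So $\Psi$ and $\Psi^{-1}$ have expansions of order two at the origin. Then so does $f^{\mathcal L_\theta}$ whenever $f(0)=0$, contrary to (8). □

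## 5 Second-Order Differentiability

The hypothesis of Theorem 3.1 cannot be lowered to second order. The reason is that $1,t,t^2$ span a Lie algebra, so that a polynomial lift of $t^2$ generates nothing new. Quadratic fields that complete $e$ and $x$ to such an algebra are classical in the theory of Halphen systems [15]. The construction below is built around one of them.

**Theorem 5.1** *For every $n\ge3$ there is a calculus on $\mathbb R^n$ such that every $f^\sharp$ is $C^2$ with locally Lipschitz second derivative, while $(t+t^3)^\sharp$ has no expansion of order three at the origin.*

*Proof* It suffices to treat $n=3$, since $f$ can be applied separately to any further coordinates. Let $e=(1,1,1)$. For $x=(x_1,x_2,x_3)$, put
$$u:=x_1-x_3,\qquad v:=x_2-x_3,\qquad q(u,v):=u^2+uv+v^2,$$
$$\mu:=x_3+\frac{uv(u+v)}{q(u,v)},\qquad \Lambda(x):=(x_1,x_2,\mu),$$
with $\mu:=x_3$ on the axis $u=v=0$. Off the axis,
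$$(x_1-\mu,\ x_2-\mu)=(u^3,v^3)/q(u,v).$$
This pair equals $(\alpha^3,\beta^3)$ exactly when $(u,v)=q(\alpha,\beta)\,(\alpha,\beta)$. Hence $\Lambda$ is a homeomorphism of $\mathbb R^3$. It commutes with the maps $x\mapsto ax+be$, so
$$f^\sharp(x):=\Lambda^{-1}\big(f(x_1),f(x_2),f(\mu)\big) \tag{9}$$
is a calculus.

Put $\sigma:=f[x_1,\mu]^{1/3}>0$ and $\tau:=f[x_2,\mu]^{1/3}>0$. The inversion formula shows that the coordinates $u,v$ of $f^\sharp(x)$ are
$$\frac{q(\sigma u,\tau v)}{q(u,v)}\,(\sigma u,\ \tau v). \tag{10}$$
Thus, off the axis, $f^\sharp(x)$ is smooth in $x$ and in any smooth parameters of $f$.

Let $X_\phi(x)$ be the derivative of $(t+\varepsilon\phi)^\sharp(x)$ at $\varepsilon=0$. Its first two components are $\phi(x_1)$ and $\phi(x_2)$. Differentiating the ratio of the two entries in (10) gives
$$v\dot u-u\dot v=\tfrac13uv(u-v)\,\phi[x_1,x_2,\mu].$$
Hence the third component is
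$$\phi(x_1)-u\,\phi[x_1,x_2]+\tfrac13uv\,\phi[x_1,x_2,\mu]. \tag{11}$$
For $\phi=t^2$ the last divided difference equals $1$, and we obtain the polynomial field
$$X_{t^2}(x)=\big(x_1^2,\ x_2^2,\ x_3^2-\tfrac23uv\big).$$

To study the axis, write $x=se+y$, where $s=x_3$, $y=\rho\omega$ and $\omega=(\cos\vartheta,\sin\vartheta,0)$. By (C1) and (C2),
$$f^\sharp(x)=f(s)e+\rho f'(s)\,g_{s,\rho}^\sharp(\omega),\qquad g_{s,\rho}(t):=\frac{f(s+\rho t)-f(s)}{\rho f'(s)}.$$
The family $g_{s,\rho}$ extends smoothly to $\rho=0$, where it equals $t$ and has $\rho$-derivative $f''(s)t^2/(2f'(s))$. By (10) and Taylor's formula,
$$f^\sharp(x)=f(s)e+f'(s)y+\tfrac12f''(s)X_{t^2}(y)+\rho^3R(s,\rho,\vartheta)$$
with $R$ smooth. The first three terms are smooth in $x$. For $j\le3$, the derivatives of order $j$ of the last term are $O(\rho^{3-j})$, locally uniformly in $s$. This proves the asserted regularity.

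Finally, (2) gives $(t+t^3)^\sharp(\varepsilon x)=\varepsilon x+\varepsilon^3X_{t^3}(x)+o(\varepsilon^3)$ off the axis. By (11), the third component of $X_{t^3}$ differs from a polynomial by
$$\frac{u^2v^2(u+v)}{3(u^2+uv+v^2)}.$$
This is not a polynomial, so there is no expansion of order three. □

Circular cone functions are additive in $f$, and they are gradients. Either property rules out the behavior in Theorem 5.1. Part (b) below is an analogue of the criterion of [6] in which no spectral decomposition is assumed.

**Theorem 5.2** *Let $\sharp$ be a calculus of order at least two.*

*(a) If $(f+g)^\sharp=f^\sharp+g^\sharp$ for all $f,g\in\mathcal G$, then the order is infinite.*

*(b) If all $f^\sharp$ are gradients for one inner product, then $V$ carries a Euclidean Jordan algebra structure with unit $e$ for which $f^\sharp$ is the Löwner operator of $f$. Again the order is infinite.*

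*Proof* Apply (2) to an $f\in\mathcal G$ that equals $t+t^2$ near $0$. Uniformly on bounded sets, we get
$$(t+\varepsilon t^2)^\sharp(x)=x+\varepsilon\,x*x+o(\varepsilon)$$
for a commutative bilinear product $*$. Write $x^2:=x*x$ and $L_xy:=x*y$. By Lemma 2.1, the field $x^2$ lifts $t^2$. The relation $[1,t^2]=2t$ then shows that $e$ is a unit.

(a) On a bounded set $B$, the assignment $\sharp$ is additive and positively homogeneous on the functions with positive derivative on $I_B$. It therefore extends linearly to $C^\infty(I_B)$, and $(t^2)^\sharp(x)=x^2$. Compose $t+\varepsilon t^2$ with itself and compare the coefficients of $\varepsilon^2$ in (C1). This gives $(t^3)^\sharp(x)=x*x^2$, so Theorem 3.1 applies.

(b) For small $s$, the flow $\Phi_s$ of the field $x^2$ agrees locally with a map of the calculus. Hence
$$\mathcal J\Phi_s(x)=I+2sL_x+s^2\big(L_{x^2}+2L_x^2\big)+O(s^3)$$
is symmetric, and so is $L_x$.

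The Jacobian of $f^\sharp\circ\Phi_s$ at $\Phi_{-s}(x)$ is also symmetric, and it equals $\mathcal Jf^\sharp(x)(I+2sL_x+O(s^2))$. Therefore $\mathcal Jf^\sharp(x)$ commutes with $L_x$ for every $f$. Applying this to $\Phi_s$ itself yields $L_xL_{x^2}=L_{x^2}L_x$. Thus $(V,*)$ is a Euclidean Jordan algebra.

By the spectral and Peirce decompositions [16, Chapters III and IV], each $x$ has the form $\sum\mu_ic_i$ for a Jordan frame $(c_i)$. Moreover, $L_xc_i=\mu_ic_i$, and the other eigenvalues of $L_x$ are among the numbers $(\mu_i+\mu_j)/2$ with $i\ne j$.

Fix the frame. For generic $\mu$, the eigenvalue $\mu_i$ is simple, so $\mathcal Jf^\sharp(x)c_i\in\mathbb Rc_i$. By continuity this holds for all $\mu$. Since $f^\sharp(0)=f(0)e$, integration gives
$$f^\sharp\Big(\sum\mu_ic_i\Big)=\sum F_i(\mu_i)c_i$$
for some real functions $F_i$. By (3), every $F_i$ equals $f$. So $f^\sharp$ is the Löwner operator, and (a) applies. □

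We can now list all possible orders.

**Theorem 5.3** *The set of orders of the calculi on an $n$-dimensional space is*
$$\{\infty\}\ \text{ if }n=1,\qquad \{1,\infty\}\ \text{ if }n=2,\qquad \{0,1,2,\infty\}\ \text{ if }n\ge3.$$

*Proof* The choice of $e$ is immaterial, and the case $n=1$ is (3). For $n\ge2$, Theorem 4.1 provides the orders $1$ and $\infty$, and Theorem 3.1 excludes every finite order above $2$.

For $n\ge3$, Theorem 5.1 provides the order $2$. To obtain the order $0$, use (9) with $\mu:=x_3+|x_1-x_2|$ instead. The third component of $f^\sharp$ is then
$$f(x_3+|x_1-x_2|)-|f(x_1)-f(x_2)|.$$
It is not differentiable at points where $x_1=x_2$ and $f'(x_1)\ne f'(x_3)$.

It remains to exclude the orders $0$ and $2$ for $n=2$. Let $e=(1,0)$. By Lemma 4.1, formula (7) holds with constants $a,b$ for $x_2\ge0$ and with constants $a',b'$ for $x_2\le0$. Expansion (8) holds on each half-plane and shows that the order is at least one.

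If the order is at least two, the quadratic terms in (8) must agree across the axis. This means that $a'b'=ab$ and $a'+b'=-(a+b)$. On the whole plane we then have
$$\lambda_1+\lambda_2=2x_1+(a+b)x_2,\qquad \lambda_1\lambda_2=x_1^2+(a+b)x_1x_2+ab\,x_2^2.$$
Hence $(t+t^3)^\sharp$ is a polynomial map, and the order is infinite by Theorem 3.1. □

## 6 Conclusions

For calculi in the sense of Definition 2.1, smoothness is decided by the third-order behavior of a single map at the origin. The only finite orders are $0$, $1$ and $2$. Circular cone functions with $\theta\ne45^\circ$ realize the order $1$. As a family, the circular cone functions are characterized by axial symmetry and the gradient property, and their angle is invariant under differentiable conjugacy but not under bi-Lipschitz conjugacy. The order $2$ requires dimension at least three, and a calculus that is not additive and does not consist of gradients.

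We have not classified the calculi of infinite order. Theorem 3.1 attaches a hyperbolicity cone to each of them, and Example 3.1 shows that nonsymmetric cones occur. It would be interesting to know exactly which hyperbolicity cones arise.
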